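# The Price of Freezing the Singular Distribution: Landscape and Descent Bounds with Sharp Dependence on Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace-normalized singular values of language model weights settle just as the loss slows down, and this has been read as a bottleneck on learning. We bound what is lost when they are frozen exactly. Consider a twice continuously differentiable loss and a wide matrix $W$, with smaller dimension $r$, whose largest and mean singular values are comparable. At every second-order stationary point of frozen training, the Frank–Wolfe gap over a spectral-norm ball of comparable radius is $O(\|W\|^2\operatorname{tr}H_+/r)$, where $H_+$ is the positive part of the Hessian. If the singular values reach zero linearly, a second bound replaces the trace by the layer's curvature times the effective dimension of its inputs. For square matrices of fixed scale, both bounds are optimal in the worst case. Under curvature bounds, we also give an explicit update, made of two correlated random rotations, that preserves every singular value and satisfies the descent inequality of Muon up to an error of the first kind. For a one-layer Transformer scaled to have bounded scores and logits, that error is $O(1/r)$ for every data distribution.

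## 1. Introduction

The singular values of the weight matrices are among the few summaries of large language model (LLM) pre-training that can be followed at scale. Zhang et al. (2026) found that their trace-normalized profile, the *singular distribution* (SD), settles long before the weights do, at about the time the loss leaves its fast phase. They call this the Stability of Singular Distribution (SoSD). They interpret it as a bottleneck: once the spectrum stops moving, the loss can only fall slowly.

In an ordinary run the loss and the spectrum evolve together, so their synchronization cannot separate cause from effect. To test the interpretation one must hold the SD fixed and ask what is lost. The same issue arises for optimizers that preserve singular values by design (Qiu et al., 2025; Shi et al., 2026). Counting constraints does not settle it. Freezing removes few directions, but constrained optimization drives the gradient into exactly those directions. We therefore ask:

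> *If the singular distribution is not allowed to move at all, where can training get stuck, and how much slower must it be?*

We answer in terms of curvature divided by width. Throughout, the ratio $\chi$ of the largest to the mean singular value enters the constants, and the width $r$ is at least $32\chi^2$. Our contributions are:

1. **The Frozen Landscape.** For any $C^2$ loss and any second-order stationary point of frozen training, we bound the progress still available without the constraint. The bounds use the trace of the Hessian, its rank, or the layer's input covariance (Theorems 4.3 and 4.4). The trace and input bounds have matching worst-case lower bounds for square matrices of fixed scale (Theorem 4.9).

2. **Descent with Zero SD Variation.** Under curvature bounds, an explicit spectrum-preserving step has Muon's guaranteed decrease, up to a term of order Hessian trace over width (Theorem 4.7). Any weight-decayed step with a sufficiently small update also has an exactly unbiased spectrum-preserving version. The least noise this requires equals the worst gap at frozen minimizers of quadratic losses (Theorem 4.8).

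3. **Consequences for Pre-training.** In the one-layer Transformer of Zhang et al., scaled to have bounded scores and logits, the price is $O(1/d)$. Square Gaussian spectra are cheap to freeze when inputs have low effective dimension, while orthogonal spectra need not be. For convex losses of up to $cd^2/\chi^4$ Gaussian measurements, freezing the SD creates no spurious local minimum (Section 5).

## 2. Related Work

**Spectral Dynamics and Spectrum-Preserving Training.** Weight spectra have been tracked through training by Yunis et al. (2024), Zhang et al. (2026) and Ndubuaku et al. (2026). The theory of Zhang et al. concerns unconstrained gradient descent on one attention layer under margin assumptions. POET (Qiu et al., 2025) and Pion (Shi et al., 2026) pre-train LLMs by rotating singular vectors only, and Zhu et al. (2026) study fixed spectra in post-training. The closest guarantee we know is that of Shi et al., who prove first-order stationarity *along* the isospectral manifold and point out that the full gradient may remain nonzero. We bound that remaining gradient. Our update also works differently: it obtains an additive step from the second-order term of two rotations.

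**Hidden Convexity on Matrix Manifolds.** Linear functions on isospectral manifolds, including the second-order formula we use, are classical (Brockett, 1991; Helmke and Moore, 1994). For nonlinear objectives our precedents come from low-rank semidefinite programming. Boumal et al. (2020) count the dimensions of negative curvature to prove optimality of second-order points. Mei et al. (2017) average over random tangent directions to get an error inversely proportional to the rank. We borrow both ideas. Ramachandran et al. (2023) prove convexity of certain linear images of the rotation group. The matrices in our results have general prescribed singular values, with no separation or multiplicity condition. The view of Muon (Jordan et al., 2024) with weight decay as a Frank–Wolfe method is taken from Pethick et al. (2025). Describing a layer's curvature by its input covariance follows Martens and Grosse (2015).

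## 3. Freezing the Singular Distribution

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_{(\ell)}$ for the sum of the $\ell$ largest singular values.

### 3.1 Frozen Training

The SD of a nonzero $W\in\mathbb R^{p\times d}$ is $\hat\Sigma=\Sigma/\operatorname{tr}\Sigma$, where $\Sigma$ holds its singular values. The SD variation of a step is $\|\hat\Sigma_{t+1}-\hat\Sigma_t\|_F$. Let $\mathcal O$ be the set of matrices with the same singular values as $W$. A run from $W$ has zero SD variation exactly when it stays among the positive multiples of $\mathcal O$.

**Definition 3.1 (Second-Order Point).** $W$ is a *second-order point* of a loss $L$ if, for all skew-symmetric $A$ and $B$, the function $f(h)=L(e^{hA}We^{hB})$ satisfies $f'(0)=0$ and $f''(0)\ge0$. It is *scale-stationary* if $\langle\nabla L(W),W\rangle=0$.

Every local minimum on $\mathcal O$ is a second-order point. A local minimum among matrices with the same SD is also scale-stationary.

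### 3.2 Measuring What Is Lost

**Definition 3.2 (Gap).** For $G=\nabla L(W)$ and $\rho>0$, the Frank–Wolfe gap is
$$\Gamma_\rho(W)=\max_{\|X\|\le\rho}\langle G,W-X\rangle=\langle G,W\rangle+\rho\|G\|_* .$$

The gap has three readings.

- If $L$ is convex, then $L(W)-\min_{\|X\|\le\rho}L(X)\le\Gamma_\rho(W)$.
- Let $\Theta$ be a polar factor of $G$. The Muon step with weight decay and no momentum, $W\mapsto(1-\eta)W-\eta\rho\Theta$, lowers the loss by $\eta\Gamma_\rho(W)$ to first order.
- At a scale-stationary point, $\Gamma_\rho(W)=\rho\|G\|_*$ measures the full unconstrained gradient.

## 4. Theoretical Analysis

### 4.1 Setup

**Spectrum.** Let $r=\min(p,d)$, and let $s_1\le\dots\le s_d$ be the eigenvalues of $(W^\top W)^{1/2}$ in *increasing* order. These are the singular values, padded with zeros if $p<d$. Put
$$S=\|W\|,\qquad \bar s=\|W\|_*/r,\qquad \chi=S/\bar s,\qquad \rho=\bar s/2 .$$

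**Loss.** $L$ is any $C^2$ function. In a network, the other parameters are held fixed unless we say otherwise. We write $H[E]$ for the Hessian quadratic form and $\operatorname{tr}H_+$ for the sum of its positive eigenvalues.

**Assumption 4.1 (No Dominant Outlier).** $r\ge32\chi^2$.

**Remark 4.2.** The ratio $\chi$ depends only on the SD. It equals $1$ for an orthogonal matrix and tends to $3\pi/4$ for a large square Gaussian matrix. We have not optimized numerical constants.

### 4.2 The Frozen Landscape

**Theorem 4.3 (Price of Freezing).** Let $W$ be a second-order point satisfying Assumption 4.1, with gradient $G$ and Hessian $H$.

1. **Trace bound.** Without further hypotheses,
$$\Gamma_\rho(W)\le 512\,\chi^2S^2\,\frac{\operatorname{tr}H_+}{r}.$$

2. **Rank bound.** If $H$ has at most $n$ positive eigenvalues, then
$$\Gamma_\rho(W)\le 2S\|G\|_{(\ell)},\qquad \ell=\lceil128\chi^2n/r\rceil .$$

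3. **Input bound.** If $H[E]\le\operatorname{tr}(ECE^\top)$ for all $E$, where $C\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, then
$$\Gamma_\rho(W)\le\Pi(C):=8S\sum_{m=2}^d\lambda_{\lfloor m/2\rfloor}s_m+36\,\chi S^2\,\frac{(\operatorname{tr}C^{1/2})^2}{r}.$$
If also $s_m\le bSm/d$ for all $m$, then $\Pi(C)\le(40b+36\chi)S^2(\operatorname{tr}C^{1/2})^2/r$.

Parts 1 and 2 are proved in Appendix B, and part 3 in Appendix C.

Part 3 applies to any linear layer. Suppose $L(W)=F(Wx_1,\dots,Wx_N)$ and $\nabla^2F\preceq(\beta/N)I$ at the point considered, with $\beta>0$. Then we may take $C=\frac\beta N\sum_ix_ix_i^\top$. If $\hat\Sigma_X$ denotes the SD of the *input* matrix, then
$$(\operatorname{tr}C^{1/2})^2=d_{\rm eff}\operatorname{tr}C,\qquad d_{\rm eff}=\|\hat\Sigma_X\|_F^{-2}.$$
So when the singular values reach zero linearly, the price is proportional to $d_{\rm eff}/r$.

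The first two bounds extend from a ball to most of the convex hull of $\mathcal O$.

**Theorem 4.4 (Comparison with the Convex Hull).** Let $\sigma>0$ be the $k$-th largest singular value and $\theta=S/\sigma$. Let $\mathcal O_\sigma$ consist of the matrices with singular values $\min(s_i,\sigma)$. If $0<\delta<1$ and $\delta k\ge2\theta$, every second-order point $W$ satisfies
$$\max_{X\in(1-\delta)\operatorname{conv}\mathcal O_\sigma}\langle G,W-X\rangle\le\min\Big\{\frac{32\,\theta S^2\operatorname{tr}H_+}{\delta k},\ 2S\|G\|_{(\lceil8\theta n/(\delta k)\rceil)}\Big\},$$
where $n$ is the number of positive eigenvalues of $H$.

See Appendix B for the proof. When $\sigma\ge(1-\delta)S$, the comparison set contains $(1-\delta)^2\operatorname{conv}\mathcal O$.

**Remark 4.5.** Second-order points are the ones that gradient flow finds. Take a real-analytic loss on a product of sets $\mathcal O$, with any smooth Riemannian metric. Every trajectory converges, by compactness and Łojasiewicz (1984). The time-one map is a diffeomorphism, so the initial points attracted to strict saddles form a null set (Lee et al., 2019). Thus almost every trajectory ends at a second-order point of each matrix.

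### 4.3 Descent with Zero SD Variation

We now turn from where training stops to how fast it can move. Assume $p\le d$, transposing otherwise. Let $U$ and $\Theta$ be polar factors of $W$ and $G$. Thus $\|U\|,\|\Theta\|\le1$, $\langle W,U\rangle=\|W\|_*$ and $\langle G,\Theta\rangle=\|G\|_*$.

Draw a skew-symmetric $A\in\mathbb R^{p\times p}$ with independent $\mathcal N(0,\frac1{p-1})$ entries above the diagonal, and set
$$B=\frac1{9\chi}\Big(U^\top A\Theta+\Theta^\top AU-\frac{\langle W,\Theta\rangle}{\|W\|_*}U^\top AU\Big),\qquad Z=e^{\sqrt{2\eta}A}\,W\,e^{\sqrt{2\eta}B}.\tag{1}$$
The matrix $B$ is skew-symmetric, so $Z\in\mathcal O$. On average the left rotation acts as weight decay, and its correlation with the right rotation produces a step along $-\Theta$.

For a network $W=(W_l)_l$, apply (1) to all matrices independently. We index their constants by $l$ and put $\rho'_l=\bar s_l/(18\chi_l)$.

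**Assumption 4.6 (Curvature Bounds).** On the set $\mathcal D$ where each matrix has norm at most $2S_l$:

1. $H[E]\le\Lambda$ whenever $\|E_l\|\le S_l$ for all $l$;
2. the diagonal blocks of the Hessian satisfy $S_l^2\operatorname{tr}(H_{ll})_+\le\tau_l$.

**Theorem 4.7 (Frozen Descent).** There is an absolute constant $\eta_0>0$ with the following property. Let every matrix satisfy Assumption 4.1, let Assumption 4.6 hold, and let $0<\eta\le\eta_0/\max_l\chi_l^2$. Put $\mathcal E=5\sum_l\tau_l/r_l$.

1. **Singular values fixed:**
$$\mathbb E L(Z)\le L(W)-\eta\sum_l\Gamma_{\rho'_l}(W_l)+2\Lambda\eta^2+\eta\mathcal E .$$

2. **SD fixed, norm growing:**
$$\mathbb E L\Big(\frac Z{1-\eta}\Big)\le L(W)-\eta\sum_l\rho'_l\|G_l\|_*+2\Lambda\eta^2+\eta\mathcal E .$$

Over $T$ steps of the first kind, the expected total gap is on average at most
$$\frac{L(W_0)-\min_{\mathcal D}L}{\eta T}+2\Lambda\eta+\mathcal E .$$

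The proof is in Appendix D. Without $\mathcal E$, parts 1 and 2 are the standard descent inequalities for Muon at learning rates $\eta\rho'_l$, with and without weight decay. The admissible step does not shrink with the width or with the spacing of the singular values.

### 4.4 Freezing Other Optimizers

For a positive semidefinite quadratic form $\mathcal Q$, let $\mathcal P(\mathcal Q)$ be the supremum of $\Gamma_\rho$ over all global minimizers on $\mathcal O$ of all quadratic losses with Hessian $\mathcal Q$.

**Theorem 4.8 (Unbiased Freezing).** Under Assumption 4.1, $\mathcal P(\mathcal Q)$ is the least number $P$ with the following property. For all $W\in\mathcal O$, $\|X\|\le\rho$ and $\eta\in[0,1]$, there is a finitely supported random $Z\in\mathcal O$ with
$$\mathbb EZ=(1-\eta)W+\eta X,\qquad \mathbb E\,\mathcal Q[Z-\mathbb EZ]\le2\eta P .$$
Moreover, $Z$ can be chosen with this mean and either one of the following bounds:

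1. $\operatorname{Cov}(Z)\preceq(1024\,\eta\chi^2S^2/r)\,\mathrm{Id}$, using no information about the loss;
2. $\mathbb E\|(Z-\mathbb EZ)C^{1/2}\|_F^2\le2\eta\,\Pi(C)$, for a given $C\succeq0$.

The proof is in Appendix E. The variance is proportional to $\eta$, so the total cost does not grow when steps are refined. Unlike (1), this is an existence statement and comes with no efficient sampler.

### 4.5 Sharpness

**Theorem 4.9 (Lower Bounds).** Let $C\succeq0$ be arbitrary.

1. For every spectrum, $L(W)=\frac12\operatorname{tr}(WCW^\top)$ has a global minimizer $W$ on $\mathcal O$ with
$$L(W)-L(0)=\tfrac12\sum_m\lambda_ms_m^2,\qquad \Gamma_\rho(W)=\sum_m\lambda_ms_m(s_m+\rho).$$
For $p=d$ and $C=I$, this gives $\Gamma_\rho(W)\ge\chi^{-2}S^2\operatorname{tr}H_+/r$.

2. Let $p=d$ be even, with half of the singular values $0$ and half $1$. Some quadratic loss with $H[E]=\operatorname{tr}(ECE^\top)$ has a second-order point with
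$$\Gamma_\rho(W)\ge\frac{(\operatorname{tr}C^{1/2})^2}{96\,d}.$$

The proof is in Appendix F. At fixed scale, the trace bound is therefore optimal for every square spectrum, up to a function of $\chi$. The last bound of Theorem 4.3 is optimal up to a constant for every covariance, over the spectra with $\chi,b\le2$.

## 5. Interpreting Pre-training via the Price of Freezing

The statements of this section are proved in Appendix G.

### 5.1 The One-Layer Transformer

The model of Zhang et al. (2026) maps a sequence $X$ to the logits
$$\operatorname{softmax}\big(XW_QW_K^\top X^\top/\sqrt d\big)\,XW_VW_C ,$$
with $W_Q,W_K,W_V\in\mathbb R^{d\times d}$ trained and $W_C$ fixed. The loss is the cross-entropy, averaged over positions and over any distribution of labeled sequences whose tokens have norm at most $R$. Let $w_c$ be the columns of $W_C$, and put
$$M=\max\big\{1,\ 4R^2S_QS_K/\sqrt d,\ 2RS_V\max_c|w_c|\big\}.$$

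**Corollary 5.1.** Assumption 4.6 holds with $\tau_l=5M^4$ and $\Lambda=14M^4$. Hence, under Assumption 4.1, $\mathcal E=75M^4/d$, and every second-order point of each matrix has $\Gamma_\rho\le2560\chi^2M^4/d$.

**Takeaway.** When $M$ is bounded, freezing all three SDs changes Muon's guarantee by $O(1/d)$, for any data, context length and number of classes. Zero SD variation is then not in itself an obstacle to fast descent. The bound says nothing under scalings with $M^4\gtrsim d$.

### 5.2 Initialization

**Corollary 5.2.** For each $\epsilon>0$ there is $c_\epsilon$ such that, for large $d$, the spectrum of a $d\times d$ Gaussian matrix satisfies the following with probability at least $1-\epsilon$: Assumption 4.1 holds, and $\Pi(C)\le c_\epsilon S^2(\operatorname{tr}C^{1/2})^2/d$ for all $C\succeq0$.

For $\lambda_m=m^{-a}$ with $1<a<2$, this is $O(S^2d^{1-a})$. Theorem 4.9 gives an excess loss of at least $\frac12\bar s^2d^{1-a}$, so the exponent is exact. For orthogonal initialization the same example has excess loss $\frac12S^2\operatorname{tr}C$, which does not decrease with width.

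**Takeaway.** Small singular values let a frozen layer suppress its dominant input directions. A square Gaussian matrix has them and an orthogonal matrix does not.

### 5.3 Learning Rate Schedule and Weight Decay

A run with decoupled weight decay has the form $\bar W_{t+1}=(1-\eta_t)\bar W_t+\eta_tX_t$. Here $\eta_t$ is the learning rate times the decay coefficient, and $X_t$ is the update divided by that coefficient.

**Corollary 5.3.** Let $\mathcal O$ satisfy Assumption 4.1. Fix such a run with $\eta_t\in[0,1]$ and $\|X_t\|\le\rho$, starting from $\bar W_0\in\mathcal O$ or from $\|\bar W_0\|\le\rho$. Suppose $H\preceq\mathcal Q$ on the ball of radius $S$, with $\mathcal Q\succeq0$. Then there is a Markov chain $Z_t\in\mathcal O$ such that, for all $t$,
$$\mathbb EZ_t=\bar W_t,\qquad \mathbb EL(Z_t)\le L(\bar W_t)+\mathcal P(\mathcal Q).$$

**Takeaway.** Under every schedule, such a run is the mean of a run with zero SD variation. The frozen run keeps up with both the fast and the slow phase, with an error that does not accumulate.

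### 5.4 Sample Size

**Corollary 5.4.** There is an absolute $c>0$ such that the following holds. Let $A_1,\dots,A_n$ be independent standard Gaussian $d\times d$ matrices, with $\chi_0\ge1$, $d\ge\chi_0^2/c$ and $n\le cd^2/\chi_0^4$. With probability at least $1-2e^{-cd^2}$, for every convex $C^2$ function $F$, every scale-stationary second-order point of
$$L(W)=F(\langle A_1,W\rangle,\dots,\langle A_n,W\rangle)$$
with $\chi\le\chi_0$ minimizes $L$ over all matrices.

**Takeaway.** In this model the price is exactly zero up to a sample size proportional to the parameter count. That order is optimal, since for $n\ge d^2$ any prescribed matrix is the unique minimizer of some least-squares loss.

## 6. Conclusion and Discussion

We have bounded the cost of freezing the singular distribution, both at the points where training can stop and along explicit descent steps. When the Hessian trace, scaled by $S^2$, is small compared with the width and there are no dominant outliers, a frozen spectrum creates no deep traps and does not force slow descent. When that scaled trace is comparable to the width, our lower bounds show that freezing can cost a constant.

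These results concern the causal reading of SoSD. They are consistent with the observed synchronization, and they do not explain why ordinary optimizers stabilize the spectrum. We have bounded the curvature constants for one attention layer only. For deep pre-trained models, $\operatorname{tr}H_+$, $\beta$, $d_{\rm eff}$ and $\chi$ would have to be measured to decide which regime applies.

## Appendix A. Proofs of Auxiliary Lemmas

Let $\mathcal R=\{d-r+1,\dots,d\}$ index the paired singular vectors $u_i,v_i$. Complete each family to an orthonormal basis with *unpaired* vectors. If $p<d$, the unpaired vectors are $v_1,\dots,v_{d-p}$, and we set $a_i=0$ for these indices below. Write $x_\pm=\max(\pm x,0)$.

**Lemma A.1.** The first-order condition in Definition 3.1 holds if and only if the singular vectors can be chosen so that
$$W=\sum_{i\in\mathcal R}s_iu_iv_i^\top,\qquad G=-\sum_{i\in\mathcal R}a_iu_iv_i^\top$$
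for real $a_i$. We may take $a_i\ge0$ when $s_i=0$, and $a_i$ nondecreasing within each group of equal $s_i$.

*Proof.* The condition $\langle G,AW+WB\rangle=0$ says that $GW^\top$ and $W^\top G$ are symmetric. This holds for the displayed form.

Conversely, in singular bases of $W$ it gives $s_jG_{ij}=s_iG_{ji}$ and $s_iG_{ij}=s_jG_{ji}$ for $i,j\in\mathcal R$. It also forces entries joining a positive singular value to an unpaired vector to vanish. So $G$ has one symmetric block for each positive singular value, and one arbitrary block between the two kernels. Diagonalize the former and take a singular value decomposition of minus the latter. ∎

**Lemma A.2.** In this situation the tangent space $\{AW+WB\}$ has an orthonormal basis consisting of:

- $(u_iv_j^\top+\varepsilon u_jv_i^\top)/\sqrt2$, for $i<j$ in $\mathcal R$ and $\varepsilon=\pm1$ with $s_i\ne\varepsilon s_j$, to which we assign the value
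$$\kappa^\varepsilon_{ij}=\kappa^\varepsilon_{ji}=\frac{a_i-\varepsilon a_j}{s_i-\varepsilon s_j};$$
- $u_iv^\top$ or $uv_i^\top$, for $s_i>0$ and unpaired $v$ or $u$, to which we assign $a_i/s_i$.

Let $\Phi$ be the quadratic form that is diagonal in this basis with these values. Then $W$ is a second-order point if and only if $H+\Phi\succeq0$ on the tangent space. In that case, the number of negative values $\kappa^\varepsilon_{ij}$ is at most the number of positive eigenvalues of $H$, and their magnitudes sum to at most $\operatorname{tr}H_+$.

*Proof.* With $E=AW+WB$,
$$f''(0)=H[E]+\langle G,A^2W+2AWB+WB^2\rangle .$$
Work in the singular bases, and put $x=A_{ij}$ and $y=B_{ij}$. Then
$$E_{ij}+E_{ji}=(s_i-s_j)(y-x),\qquad E_{ij}-E_{ji}=(s_i+s_j)(x+y).$$
Since $G$ is diagonal, the second term of $f''(0)$ is a sum over pairs. The pair $i<j$ contributes
$$(x^2+y^2)(a_is_i+a_js_j)+2xy(a_is_j+a_js_i),$$
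which equals
$$\tfrac12(a_i-a_j)(s_i-s_j)(y-x)^2+\tfrac12(a_i+a_j)(s_i+s_j)(x+y)^2 .$$
An unpaired vector gives one entry $\pm s_iz$ of $E$, where $z$ is the corresponding entry of $A$ or $B$, and contributes $a_is_iz^2$. Thus $f''(0)=H[E]+\Phi[E]$.

At a second-order point, $H\succeq-\Phi\succ0$ on the span of the basis vectors with negative values. Taking the dimension and the trace on that span gives the last assertion. ∎

**Lemma A.3.** A subspace of $\mathbb R^d$ of dimension $k+j-1$ contains a $j$-dimensional subspace on which $y^\top Cy\le\lambda_k|y|^2$.

*Proof.* Intersect it with the orthogonal complement of the top $k-1$ eigenvectors of $C$. ∎

**Lemma A.4.** Let $g_l$ be independent standard Gaussian vectors. Let $F=(F_l(g_l))_l$ take values in $\mathcal D$, with $F_l$ smooth and $\omega_l$-Lipschitz in Frobenius norm. Under Assumption 4.6,
$$\mathbb EL(F)\le L(\mathbb EF)+\tfrac12\sum_l\omega_l^2\tau_l/S_l^2 .$$

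*Proof.* We use the standard martingale interpolation. Realize $g$ as a Brownian motion $b_t$ at time $1$. The martingale $Y_t=\mathbb E[F(b_1)\mid b_t]$ stays in the convex set $\mathcal D$ and satisfies $dY_t=J_t\,db_t$, where $J_t=\mathbb E[DF(b_1)\mid b_t]$. The matrix $J_t$ is block diagonal, with blocks of norm at most $\omega_l$. Itô's formula gives
$$\mathbb EL(Y_1)-L(Y_0)=\tfrac12\int_0^1\mathbb E\operatorname{tr}\big(J_t^\top\nabla^2L(Y_t)J_t\big)\,dt ,$$
and the trace is at most $\sum_l\omega_l^2\operatorname{tr}(H_{ll})_+$. ∎

## Appendix B. Proof of Theorem 4.4 and of Theorem 4.3, Parts 1 and 2

All indices here lie in $\mathcal R$. Let $\Gamma$ be the left side of Theorem 4.4. For $x,y>0$ define
$$e(x)=\#\{i:s_i>x\},\quad m(y)=\#\{i:|a_i|>y\},\quad o_\pm(x,y)=\#\{i:s_i>x,\ \pm a_i>y\}.$$

**Step 1: the gap as an integral.** By von Neumann's trace inequality, $\max_{\mathcal O_\sigma}\langle-G,X\rangle$ is the inner product of the sorted sequences $\min(s_i,\sigma)$ and $|a_i|$. This equals $\int_0^\sigma\!\int_0^\infty\min(e,m)\,dy\,dx$. Also
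$$\langle G,W\rangle=\int_0^S\!\!\int_0^\infty(o_--o_+)\,dy\,dx .$$
As $o_-$ is nonincreasing in $x$, we have $\int_0^So_-\,dx\le\theta\int_0^\sigma o_-\,dx$. Hence
$$\Gamma\le\int_0^\sigma\!\!\int_0^\infty F\,dy\,dx,\qquad F=(1-\delta)\min(e,m)-o_++\theta o_- .$$

**Step 2: a positive integrand forces many negative directions.** Fix $x<\sigma$, so that $e\ge k$, and put
$$I=\{i:s_i>x,\ a_i\le y\},\qquad J=\{(j,\varepsilon):\varepsilon s_j\le x,\ \varepsilon a_j>y\}.$$
Then $|I|=e-o_+\ge o_-$ and $|J|=m-o_+\ge o_-$. Since $\theta\ge1$,
$$F\le2\theta|J|\le2\theta m,\qquad F\le2\theta|I|-\delta k .\tag{2}$$

Let $N(x,y)$ count the triples $(i,j,\varepsilon)$ with $i\in I$, $(j,\varepsilon)\in J$ and $i\ne j$. Then $N\ge(|I|-1)|J|$. If $F>0$, then (2) gives $|I|>\delta k/(2\theta)\ge1$, so $|I|-1\ge|I|/2>\delta k/(4\theta)$. Thus, whatever the sign of $F$,
$$F\le\frac{8\theta^2}{\delta k}\,N .\tag{3}$$
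Every counted triple has $\varepsilon s_j\le x<s_i$ and $a_i\le y<\varepsilon a_j$, so $\kappa^\varepsilon_{ij}<0$. Each basis vector of Lemma A.2 corresponds to at most two triples.

**Step 3: integration.** A triple is counted only for $y$ in an interval of length at most $|a_i-\varepsilon a_j|\le2S|\kappa^\varepsilon_{ij}|$. By Lemma A.2,
$$\int_0^\sigma\!\!\int_0^\infty N\,dy\,dx\le4\sigma S\operatorname{tr}H_+ .$$
Together with (3), this is the first bound of Theorem 4.4.

Lemma A.2 also gives $N\le2n$. By (2) and (3), $F\le2\theta\min(m,\ell)$ with $\ell=\lceil8\theta n/(\delta k)\rceil$. Since $\int_0^\infty\min(m,\ell)\,dy=\|G\|_{(\ell)}$, the second bound follows.

**Step 4: the ball.** Take $\delta=1/3$ and $k=\lceil r/(4\chi)\rceil$. Truncation at $\sigma$ removes at most $(k-1)S\le r\bar s/4$ from the sum of the singular values. The truncated values therefore have mean at least $3\bar s/4$. In particular $\sigma\ge3\bar s/4$ and $\theta\le4\chi/3$.

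Averaging over permutations of the truncated values shows that $\operatorname{conv}\mathcal O_\sigma$ contains every matrix whose singular values all equal their mean. It therefore contains the operator-norm ball of that radius, and $\frac23\operatorname{conv}\mathcal O_\sigma$ contains the ball of radius $\rho$.

Finally, $\theta/(\delta k)\le16\chi^2/r\le1/2$ by Assumption 4.1. So Theorem 4.4 applies and gives parts 1 and 2 of Theorem 4.3. ∎

## Appendix C. Proof of Theorem 4.3, Part 3

Put $\nu=\operatorname{tr}C^{1/2}$. By Lemma A.1,
$$\Gamma_\rho=\sum_i(a_i)_-(\rho+s_i)+\sum_i(a_i)_+(\rho-s_i).\tag{4}$$

**Step 1: negative coefficients.** We claim that
$$(a_m)_-\le\lambda_{\lfloor m/2\rfloor}\,s_m\qquad(m\ge2).\tag{5}$$
This is clear if $s_m=0$. Otherwise put $k=\lfloor m/2\rfloor$, and suppose that $\mu:=-a_m/s_m>\lambda_k$. Let $J_1$ be the set of $j<m$ with $s_j>0$ and $a_j\le-\mu s_j$. Let $J_2$ contain the other $j<m$. For $j\in J_2$ we have $a_js_j\ge-\mu s_j^2$, and $s_j<s_m$ by the ordering of ties. Since $m-1\ge2k-1$, one of the two sets has at least $k$ elements.

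Suppose $|J_2|\ge k$. By Lemma A.3 there is a unit vector $y=\sum_{j\in J_2}y_jv_j$ with $y^\top Cy\le\lambda_k$. The matrix $E=u_my^\top$ is tangent and $H[E]\le\lambda_k$. But
$$\Phi[E]=\sum_{j\in J_2}y_j^2\,\frac{a_ms_m-a_js_j}{s_m^2-s_j^2}\le-\mu ,$$
which contradicts Lemma A.2.

Suppose $|J_1|\ge k$. The map $W^\top$ is injective on the span of the $u_j$ with $j\in J_1\cup\{m\}$, which has dimension at least $k+1$. By Lemma A.3 this span contains orthonormal $z_1,z_2$ with $z_i^\top WCW^\top z_i\le\lambda_k|W^\top z_i|^2$. Take $A=z_1z_2^\top-z_2z_1^\top$ and $B=0$. Then
$$H[AW]\le\lambda_k\sum_{i=1}^2|W^\top z_i|^2,\qquad \langle G,A^2W\rangle=\sum_{i=1}^2\sum_ja_js_j\langle z_i,u_j\rangle^2\le-\mu\sum_{i=1}^2|W^\top z_i|^2 .$$
So $f''(0)<0$, again a contradiction. This proves (5).

**Step 2: a threshold for the positive coefficients.** Let $I=\{i:s_i>\rho\}$, $J=\mathcal R\setminus I$ and $q=\lceil r/(4\chi)\rceil$. Since $\sum_{\mathcal R}(s_i-\rho)=r\rho$, we have $|I|\ge r\rho/S=r/(2\chi)$, and so $|I|\ge q$.

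Let $\alpha$ be the $q$-th smallest of the numbers $(a_i)_+$ with $i\in I$. Let $I_0\subset I$ consist of $q$ indices with $a_i\le\alpha$. List the positive values of $a_j-\alpha$ with $j\in J$ as $\gamma_1\ge\gamma_2\ge\cdots$, and let $\gamma$ be their sum.

Fewer than $r/(4\chi)=r\rho/(2S)$ indices of $I$ have $(a_i)_+<\alpha$. Therefore
$$\sum_i(a_i)_+(\rho-s_i)\le\alpha\sum_{\mathcal R}(\rho-s_i)+\frac{r\rho}{2S}\,\alpha S+\rho\gamma=-\frac{\alpha r\rho}2+\rho\gamma .\tag{6}$$

**Step 3: bounding $\gamma$.** Work in the singular bases. By Lemma A.3 there are unit vectors $x$ supported on $I_0$, and $y$ supported on the indices of $\gamma_1,\dots,\gamma_m$, with $x^\top Cx\le\lambda_q$ and $y^\top Cy\le\lambda_m$. For $\xi>0$ the matrix $E=\xi xy^\top+yx^\top$ is tangent. As $x\perp y$, we have $H[E]\le\xi^2\lambda_m+\lambda_q$.

For $i$ and $j$ in these two supports, $a_j-a_i\ge\gamma_m$ and $\kappa^+_{ij}\le-(a_j-a_i)/(s_i+s_j)$. Hence
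$$\Phi[E]=\sum_{i,j}x_i^2y_j^2\,\frac{\kappa^+_{ij}(1+\xi)^2+\kappa^-_{ij}(1-\xi)^2}2\le\sum_{i,j}x_i^2y_j^2\,\frac{\alpha(1-\xi)^2-2\xi\gamma_m}{s_i+s_j}.$$
If the last numerator is negative, we use $s_i+s_j\le2S$ and $H[E]+\Phi[E]\ge0$ to obtain
$$\gamma_m\le\frac{\alpha(1-\xi)^2}{2\xi}+S\Big(\xi\lambda_m+\frac{\lambda_q}\xi\Big).$$
If it is nonnegative, this inequality holds trivially.

If $\nu=0$, the choice $\xi=1$ shows that $\gamma=0$. Otherwise put $w=4\chi\nu/r$, so that $w\ge\nu/q\ge\sqrt{\lambda_q}$. Choose $\xi=\min(1,w/\sqrt{\lambda_m})$. Then
$$\frac{(1-\xi)^2}\xi\le\frac{\sqrt{\lambda_m}}w,\qquad \xi\lambda_m\le w\sqrt{\lambda_m},\qquad \frac{\lambda_q}\xi\le w^2+w\sqrt{\lambda_m}.$$
Summing over at most $r$ values of $m$ gives $\gamma\le\alpha\nu/(2w)+S(2w\nu+rw^2)$. Since $\rho\chi=S/2$, in both cases
$$\rho\gamma\le\frac{\alpha r\rho}8+\frac{12\chi S^2\nu^2}r .\tag{7}$$

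**Step 4: the index $m=1$.** We claim that
$$(a_1)_-(\rho+s_1)\le3\rho\alpha+2\rho\gamma+6S\lambda_1s_2 .\tag{8}$$
We may assume $s_1>0$, so that every index is paired. Lemma A.2 gives $\kappa^-_{1j}\ge-\lambda_1$ for $j\ne1$, that is,
$$-a_1\le a_j+\lambda_1(s_1+s_j).$$

If $s_2\le\rho$, take $j=2$. Then $a_2\le\alpha+\gamma$ and $\rho+s_1\le2\rho$, which give (8).

If $s_2>\rho$, take $j\in I_0\setminus\{1\}$, which is possible because $q\ge8$. Then $-a_1\le\alpha+2S\lambda_1$ and $\rho+s_1\le\rho+\bar s=3\rho$, which again give (8).

**Conclusion.** Insert (5)–(8) into (4), using $\rho+s_m\le3S/2$. The coefficient of $\alpha$ is $\rho(3-r/8)$, which is negative because $r\ge32$. The remaining terms are at most $\Pi(C)$.

Finally, if $s_m\le bSm/d$, then
$$\sum_{m\ge2}\lambda_{\lfloor m/2\rfloor}s_m\le\frac{5bS}d\sum_kk\lambda_k\le\frac{5bS\nu^2}d,$$
because $k\sqrt{\lambda_k}\le\nu$. ∎

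## Appendix D. Proof of Theorem 4.7

Consider one matrix, with $r=p$. Put $\zeta=1/(9\chi)$ and $c=\langle W,\Theta\rangle/\|W\|_*\in[-1,1]$.

**Step 1: the mean.** For any $p\times p$ matrix $N$, direct computation gives
$$\mathbb E[ANA]=\frac{N^\top-(\operatorname{tr}N)I}{p-1}.$$
In particular $\mathbb EA^2=-I$. Apply this formula to the three terms of $AWB$. The multiples of $U$ cancel by the choice of $c$, leaving
$$\mathbb E[AWB]=\frac\zeta{p-1}\big(-\|W\|_*\Theta+UW^\top\Theta+\Theta W^\top U-c\,UW^\top U\big).$$
Since $\mathbb E|Ay|^2=|y|^2$, the triangle inequality in $L^2$ gives $\mathbb E|Bx|^2\le9\zeta^2|x|^2$. Hence $\|\mathbb EB^2\|\le9\zeta^2$.

Expand $e^{hA}We^{hB}$ to third order in $h=\sqrt{2\eta}$. The terms of odd order have mean zero. The exponentials are orthogonal and $\|B\|\le\|A\|/3$, so the remainder has norm at most $h^4S(4\|A\|/3)^4/24$. The standard norm estimate for Gaussian matrices bounds $\mathbb E\|A\|^4$ by an absolute constant. Thus, for an absolute $c_0$,
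$$\mathbb EZ=(1-\eta)W+\eta V,\qquad V=-\frac{2p}{p-1}\,\zeta\bar s\,\Theta+\Delta,\qquad \|\Delta\|\le\frac{6\zeta S}{p-1}+9\zeta^2S+c_0\eta S .$$

Take $\eta_0=\min(1/10,\,1/(36c_0))$. Since $p-1\ge24\chi$, the three error terms are at most $\zeta\bar s/4$, $\zeta\bar s$ and $\zeta\bar s/4$. With $\rho'=\zeta\bar s/2$, it follows that
$$\langle G,V\rangle\le-\rho'\|G\|_*,\qquad \|V\|\le S/2 .$$

In part 1 the mean step is $\eta(V-W)$. Its inner product with $G$ is at most $-\eta\Gamma_{\rho'}(W)$. In part 2 the mean step is $\eta V/(1-\eta)$, and the inner product is at most $-\eta\rho'\|G\|_*$. Both steps have norm at most $2\eta S$. Taylor's theorem, applied to all matrices together, now gives the claimed bounds for the loss at the mean, without the term $\eta\mathcal E$.

**Step 2: the noise.** The matrix $A$ is a $\sqrt{2/(p-1)}$-Lipschitz function of a standard Gaussian vector. The linear map $A\mapsto B$ has norm at most $1/3$ for the Frobenius norm. By Duhamel's formula, the exponential is $1$-Lipschitz on skew-symmetric matrices. So both $Z$ and $Z/(1-\eta)$ have squared Lipschitz constant at most
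$$\frac{2\eta S^2}{(1-\eta)^2}\cdot\frac{16}9\cdot\frac2{p-1}\le\frac{10\,\eta S^2}p .$$
Lemma A.4 adds at most $\eta\mathcal E$, proving parts 1 and 2.

Steps of the first kind leave all constants unchanged, so summing part 1 gives the last assertion. ∎

## Appendix E. Proof of Theorem 4.8

Global minimizers on $\mathcal O$ are second-order points. By Theorem 4.3,
$$\mathcal P:=\mathcal P(\mathcal Q)\le512\chi^2S^2\operatorname{tr}\mathcal Q/r ,\tag{9}$$
and $\mathcal P\le\Pi(C)$ when $\mathcal Q[E]=\operatorname{tr}(ECE^\top)$. Write $Y=Y_\eta=(1-\eta)W+\eta X$.

**Step 1: from the gap to a finite step.** Fix any matrix $G$, and let
$$\varphi(\eta)=\min_{Z\in\mathcal O}\ \langle G,Z-Y_\eta\rangle+\tfrac12\mathcal Q[Z-Y_\eta].$$
Then $\varphi$ is Lipschitz on $[0,1]$ and $\varphi(0)\le0$.

At a point of differentiability $\eta\in(0,1)$, let $Z$ be a minimizer, and let $G'$ be the gradient of the minimized quadratic at $Z$. Holding $Z$ fixed gives a smooth upper bound that touches $\varphi$ at $\eta$. So $\varphi'(\eta)=-\langle G',X-W\rangle$. Since $(1-\eta)(X-W)=X-Y$,
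$$(1-\eta)\varphi'=\langle G',Z-X\rangle-\langle G',Z-Y\rangle\le\mathcal P-\langle G,Z-Y\rangle-\mathcal Q[Z-Y]\le\mathcal P-\varphi .$$
Thus $(\varphi-\mathcal P)/(1-\eta)$ is nonincreasing. Using continuity at $\eta=1$, we obtain
$$\varphi(\eta)\le\eta\mathcal P\qquad(0\le\eta\le1).\tag{10}$$

**Step 2: the random matrix.** Consider the convex hull of the compact set
$$\big\{\big(Z-Y,\ \tfrac12\mathcal Q[Z-Y]-\eta\mathcal P\big):Z\in\mathcal O\big\}.$$
Suppose it misses the cone $\{0\}\times(-\infty,0]$. Strict separation gives $G$ and $c\ge0$ with
$$\langle G,Z-Y\rangle+c\big(\tfrac12\mathcal Q[Z-Y]-\eta\mathcal P\big)>0\qquad\text{for all }Z\in\mathcal O .$$
By compactness we may increase $c$ slightly to make it positive. Dividing by $c$ contradicts (10). So the hull meets the cone, and the corresponding finite convex combination is the required law. This also proves bound 2.

**Step 3: one law for all losses.** The covariances of finitely supported laws on $\mathcal O$ with mean $Y$ form a nonempty compact convex set. By Step 2 and (9), for every $\mathcal Q\succeq0$ of trace one, this set has an element whose inner product with $\mathcal Q$ is at most $1024\eta\chi^2S^2/r$. By the minimax theorem, one element works for all such $\mathcal Q$. This is bound 1.

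**Step 4: minimality.** Suppose $P$ has the stated property. Let $W$ minimize over $\mathcal O$ a quadratic $L$ with Hessian $\mathcal Q$. Then
$$L(W)\le\mathbb EL(Z)\le L(Y)+\eta P=L(W)-\eta\langle\nabla L(W),W-X\rangle+\eta P+O(\eta^2).$$
Letting $\eta\to0$ and maximizing over $X$ gives $\Gamma_\rho(W)\le P$. ∎

## Appendix F. Proof of Theorem 4.9

**Part 1.** The trace inequality for positive semidefinite matrices gives $\operatorname{tr}(W^\top WC)\ge\sum_m\lambda_ms_m^2$ on $\mathcal O$. Equality holds when $v_m$ is the $m$-th eigenvector of $C$. There $G=WC$ has $a_m=-\lambda_ms_m$, and (4) gives the gap. For $p=d$ and $C=I$, we have $\operatorname{tr}H_+=d^2$ and $\sum_ms_m^2\ge d\bar s^2$.

**Part 2.** Let $n=d/2$. Choose bases in which $C=\operatorname{diag}(\lambda_m)$ and $W=\operatorname{diag}(s_m)$. Here $\rho=1/4$. For $\alpha\ge0$, put $a_i=\alpha$ for $i>n$ and $a_j=\sqrt{\alpha\lambda_j}$ for $j\le n$. Take the quadratic with the stated Hessian and with gradient $-\operatorname{diag}(a)$ at $W$.

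Both $H$ and $\Phi$ split over pairs of indices. Two indices above $n$ have only the value $\kappa^-=\alpha\ge0$. Two indices at most $n$ give no tangent direction. For $j\le n<i$, put $x=E_{ij}$ and $y=E_{ji}$. This pair contributes
$$\lambda_jx^2+\lambda_iy^2+\alpha(x^2+y^2)-2\sqrt{\alpha\lambda_j}\,xy\ \ge\ \big(\sqrt{\lambda_j}\,x-\sqrt\alpha\,y\big)^2 .$$
So $W$ is a second-order point by Lemma A.2.

Let $\nu'=\sum_{j\le n}\sqrt{\lambda_j}\ge\frac12\operatorname{tr}C^{1/2}$. The gap is $(\sqrt\alpha\,\nu'-3n\alpha)/4$. Choosing $\sqrt\alpha=\nu'/(6n)$ makes it $\nu'^2/(48n)\ge(\operatorname{tr}C^{1/2})^2/(96d)$. ∎

## Appendix G. Proofs for Section 5

**Proof of Corollary 5.1.** Both curvature bounds are preserved by averaging, so fix one position of one sequence. Let $m_j$ be its scores, $\pi_j$ its attention weights, and $y_j=W_C^\top W_V^\top x_j$. Its logits are $z=\sum_j\pi_jy_j$, and $\|y_j\|_\infty\le M$ on $\mathcal D$.

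Along any line in parameter space, the cross-entropy $\ell$ satisfies
$$\ell''\le\operatorname{Var}_{\operatorname{softmax}(z)}(z')+2\|z''\|_\infty\le\|z'\|_\infty^2+2\|z''\|_\infty .\tag{11}$$
With $v=\operatorname{Var}_\pi(m')$, differentiating the softmax gives
$$\|\pi'\|_1\le\sqrt v,\qquad \|\pi''\|_1\le2v+\|m''\|_\infty .$$

If only $W_Q$ or only $W_K$ moves, in direction $E$, then $m''=0$ and $m'_j=\langle T_j,E\rangle$ for rank-one matrices with $\|T_j\|_F\le M/S_l$. By (11),
$$\ell''\le(M^2+4M)v\le5M^2\sum_j\pi_j\langle T_j,E\rangle^2 .$$
The right side is a positive semidefinite form of trace at most $5M^4/S_l^2$.

If only $W_V$ moves, then $z''=0$ and each $z'_c$ is a linear functional of $E$ of norm at most $M/S_V$. The first inequality in (11) gives a positive semidefinite majorant of trace at most $M^2/S_V^2$. So $\tau_l=5M^4$ is valid for all three matrices.

If all three move with $\|E_l\|\le S_l$, then $\|m'\|_\infty$, $\|m''\|_\infty$ and $\|y'_j\|_\infty$ are at most $M$, and $y''_j=0$. Hence $\|z'\|_\infty\le2M^2$ and $\|z''\|_\infty\le5M^3$, so $\ell''\le14M^4$. The remaining claims follow from Theorems 4.3 and 4.7. ∎

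**Proof of Corollary 5.2.** Normalize the entries to have variance one. Wei (2017) proves that, for absolute $c_1,c_2>0$, all $u>1$ and all $m$,
$$\Pr\big(s_m>c_1um/\sqrt d\big)\le e^{-c_2um}.$$
The quarter-circle law and the limit of the largest singular value give $S\ge\sqrt d$ and $\chi\le3$ with probability tending to one. Take $u$ large, depending on $\epsilon$, and a union bound over $m$. The last bound of Theorem 4.3 then applies with $b=c_1u$. ∎

**Proof of Corollary 5.3.** If $\bar W_0\in\mathcal O$, put $Z_0=\bar W_0$. Otherwise obtain $Z_0$ from Theorem 4.8 with $\eta=1$ and $X=\bar W_0$. Given $Z_t$, obtain $Z_{t+1}$ from that theorem with $W=Z_t$, $X=X_t$ and $\eta=\eta_t$.

By induction, $\mathbb EZ_t=\bar W_t$. The quantities $V_t=\mathbb E\mathcal Q[Z_t-\bar W_t]$ satisfy $V_0\le2\mathcal P$ and
$$V_{t+1}\le(1-\eta_t)^2V_t+2\eta_t\mathcal P .$$
So $V_t\le2\mathcal P$ for all $t$. Taylor's theorem gives $\mathbb EL(Z_t)\le L(\bar W_t)+V_t/2$. ∎

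**Proof of Corollary 5.4.** We use the Dvoretzky–Milman theorem for the nuclear norm (Figiel et al., 1977). It gives an absolute $c_3>0$ such that, with probability at least $1-2e^{-c_3d^2}$, all elements of a uniformly random subspace of $\mathbb R^{d\times d}$ of dimension at most $c_3d^2$ satisfy
$$\|G\|_*\ge c_3\sqrt d\,\|G\|_F .$$
For $c\le\min(c_3,1/32)$, the span of the $A_i$ is such a subspace, and Assumption 4.1 holds. The span contains every gradient of $L$, and the Hessian has rank at most $n$.

At a scale-stationary second-order point, the rank bound of Theorem 4.3 gives
$$\|G\|_*\le4\chi\|G\|_{(\ell)}\le4\chi\sqrt\ell\,\|G\|_F .$$
If $G\ne0$, it follows that
$$c_3^2d\le16\chi_0^2\big(128\chi_0^2n/d+1\big)\le2064\,cd ,$$
which is false for small $c$. So $G=0$, and convexity makes $W$ a global minimizer. ∎
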